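# Solomonoff induction makes honest performative predictions under contracting feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that only updates on data, and never reasons about its own influence, is a natural candidate for an honest oracle. We study the standard ideal of such a predictor, Solomonoff induction, when outcomes depend on its predictions. Solomonoff's convergence theorem does not apply, because the data now depend on an incomputable object. We prove that convergence nevertheless holds if the feedback is computable and shrinks Kullback–Leibler divergence from a computable process by a factor $\kappa<1$. For every universal prior, predictions then converge almost surely to the fixed point, with square-summable error. In particular, Solomonoff induction learns a computable source from a stream in which any fixed computable fraction below one consists of its own unlabeled samples. Other Bayesian predictors with the same regret guarantee can stay wrong forever on such streams. For some universal priors, convergence can fail for each $\kappa>1$, given at least three outcomes. It can also fail for Euclidean contractions with arbitrarily small constant, given enough outcomes. For computable clipped affine feedback on two outcomes, all universal priors become honest exactly when the slope is at most one. Finally, we prove sublinear error when the predictor samples its own turns in an interaction with a computable source.

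## 1 Introduction

One approach to building safe AI is to restrict a system to answering questions [Armstrong et al., 2012]. However, people act on the answers, so the system can change the events it predicts. Such predictions are called *performative* [Perdomo et al., 2020]. A performative prediction is accurate when it is a *fixed point*, meaning that it equals the distribution it brings about.

Oesterheld et al. [2023] take fixed points as their standard of honesty. They show that an expert who maximizes a proper score, while accounting for its influence, generally misses this standard. As an alternative, they propose predictors that treat outcomes as given. They prove local convergence for gradient updates of a single probability vector, and show that matching the score of the true probabilities is equivalent to being honest on average.

This leaves open what happens when such a predictor is very capable. A rich hypothesis class contains elaborate false theories. Once the predictor believes one, the world partly confirms it. Does a powerful learner escape these theories, or can it move from one to the next forever?

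We ask this question for Solomonoff induction, which is Bayesian prediction over all programs. Its guarantee requires computable data [Solomonoff, 1978]. The predictor itself is incomputable, so even simple feedback takes us outside that guarantee. This is an instance of the *grain of truth* problem [Kalai and Lehrer, 1993]. The established remedy changes the model of computation [Fallenstein et al., 2015; Leike et al., 2016]. We analyze the original predictor.

**Contributions.** In Section 3, we define environments that respond to one or several forecasters, and give examples of contracting feedback.

In Section 4, we show that **bounded log-score regret against every computable forecaster does not imply honesty**, even under weak linear feedback.

In Section 5, we prove our main result: **in a computable environment that contracts KL divergence from a computable process, every Solomonoff predictor becomes honest almost surely**. Its errors are square-summable, and its forecast of the whole future merges with the truth.

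In Section 6, we show that for suitably constructed universal priors, **the theorem fails for every factor above one and for some Euclidean contractions**. We also find the exact threshold for computable clipped affine feedback on two outcomes.

In Section 7, we prove **sublinear error for a class of computable environments with convex sets of fixed points**. It includes a predictor that generates its own turns in a dialogue.

Sections 8 and 9 discuss related work and open questions. Proofs are in Appendix A.

## 2 Background

**Forecasts.** Let $\mathcal N$ be a set of $n\ge2$ outcomes and $\Delta(\mathcal N)$ the probability simplex. A *history* is a finite string $x$ of outcomes, of length $|x|$. A *forecast* $P$ assigns a next-outcome distribution $P_x\in\Delta(\mathcal N)$ to every history.

Multiplying these probabilities gives the probability $P(y\mid x)$ of a continuation $y$, and a measure $P(\cdot\mid x)$ on infinite sequences beginning with $x$. We omit $x$ when it is empty. We write TV for total variation distance and KL for Kullback–Leibler divergence, with natural logarithms. By the chain rule,

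$$D_x(Q\|P):=\mathrm{KL}\big(Q(\cdot\mid x)\,\|\,P(\cdot\mid x)\big)=\sum_y Q(y\mid x)\,\mathrm{KL}(Q_{xy}\|P_{xy}),$$

where $y$ ranges over all finite strings.

**Solomonoff induction.** A *semimeasure* is a function $M$ from histories to $[0,1]$ with $M(x)\ge\sum_aM(xa)$. It is *lower semicomputable* if an algorithm can approximate it from below.

A *Solomonoff prior*, or universal prior, is a lower semicomputable semimeasure $M$ that dominates all others. That is, each lower semicomputable semimeasure $\nu$ satisfies $M\ge c_\nu\nu$ for some $c_\nu>0$. The output distribution of a universal monotone Turing machine is an example [Zvonkin and Levin, 1970].

A positive semimeasure $M$ predicts by

$$P_x(a)=\frac{M(xa)}{\sum_bM(xb)}.\tag{1}$$

Note that $P(y\mid x)\ge M(xy)/M(x)$. A Solomonoff predictor therefore has bounded log-score regret against each computable forecast, on every sequence. If outcomes follow a computable forecast, its squared prediction errors have a finite sum almost surely [Solomonoff, 1978].

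## 3 Problem setting

An *environment* $F$ maps $k\ge1$ forecasts to a forecast $\mu=F(P^1,\dots,P^k)$. The outcomes $Y_1,Y_2,\dots$ are drawn from $\mu$. We call $F$ *computable* if an algorithm can approximate $\mu_x$ to any requested precision by querying approximations to the input forecasts. Such an $F$ is continuous under pointwise convergence.

The basic case has one forecaster and $\mu_x=f(x,P_x)$. When $f$ ignores $x$, this is the online setting of Oesterheld et al. [2023]. The *error* of forecaster $P$ in round $t$ is

$$e_t=\mathrm{TV}(P_{Y_{<t}},\mu_{Y_{<t}}).$$

In the basic case, it vanishes exactly when the prediction is a fixed point. We say that $P$ *becomes honest* if $e_t\to0$.

**Definition 1.** An environment is *contracting* if there are a computable forecast $\rho$ and constants $0\le\kappa<1$ and $B\ge0$ such that, for all inputs and histories,

$$D_x\big(\rho\,\|\,F(P^1,\dots,P^k)\big)\le\kappa\max_iD_x(\rho\|P^i)+B.$$

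In the basic case, it suffices that for all $x$ and $p$,

$$\mathrm{KL}\big(\rho_x\|f(x,p)\big)\le\kappa\,\mathrm{KL}(\rho_x\|p).\tag{2}$$

Then $\rho_x$ is a fixed point of $f(x,\cdot)$. All functions and parameters in the following examples are assumed computable.

**Example 1 (Learning from one's own output).** With probability $\lambda<1$, the next outcome is sampled from the prediction. Otherwise it comes from a source $\rho$. The predictor is not told which happened. Thus $f(x,p)=(1-\lambda)\rho_x+\lambda p$, and convexity of KL gives (2) with $\kappa=\lambda$. The fraction may also depend on $x$ and $p$, provided it stays below a fixed $\kappa<1$.

**Example 2 (Self-fulfilling binary predictions).** Let $f:[0,1]\to[0,1]$ be nondecreasing with Lipschitz constant $L_f<1$ and fixed point $p^*$. Then $f(p)=(1-\lambda)p^*+\lambda p$ for some $\lambda\in[0,L_f]$ depending on $p$. Hence (2) holds with $\kappa=L_f$.

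**Example 3 (Linear feedback).** Let $f(p)=Ap$, where $A$ is column-stochastic with smallest entry $\epsilon>0$. Oesterheld et al. use maps of this form in their simulations. If $Ap^*=p^*$, then $A=\epsilon p^*\mathbf 1^\top+(1-\epsilon)A'$ for a stochastic matrix $A'$ fixing $p^*$. Convexity and data processing give (2) with $\kappa=1-\epsilon$.

**Example 4 (Markets and delays).** If $f$ satisfies (2) and outcomes respond to a weighted average, $\mu_x=f(x,\sum_iw_iP^i_x)$, then the environment is contracting by convexity. Next, take Example 1 with an i.i.d. source, but use predictions that are $h$ rounds old. This is contracting with $B=h\log\frac1{1-\lambda}$, since each of the first $h$ rounds contributes at most $\log\frac1{1-\lambda}$.

## 4 Bayesian predictors need not become honest

One might expect convergence in these examples to be immediate. The fixed point is computable, so it has positive prior weight. However, an exaggerated prediction can outscore the fixed point on the data that the exaggeration produces.

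**Proposition 1.** *Let $u$ be uniform and $f(p)=(1-\lambda)u+\lambda p$, with $0<\lambda<1$. Assume that $n=2$ and $\lambda>1/2$, or that $n\ge2^{1+2/\lambda}$. For every Solomonoff prior $U$ and every $\delta>0$, there are a measure $H$ and $\epsilon>0$ such that the predictor given by $(1-\epsilon)H+\epsilon U$ has $\lim_te_t>0$ with probability at least $1-\delta$.*

This mixture dominates every lower semicomputable semimeasure. The only defining property of a Solomonoff prior that it lacks is lower semicomputability. A proof of convergence must therefore use more than dominance or the resulting regret bound.

## 5 Convergence under contracting feedback

**Theorem 1.** *Let $F$ be computable and contracting, with reference forecast $\rho$. Let $P^1,\dots,P^k$ be the forecasts of any Solomonoff priors, and let outcomes follow $\mu=F(P^1,\dots,P^k)$. Then each $P\in\{P^1,\dots,P^k\}$ satisfies the following.*

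*(a) Almost surely, $\sum_t\mathrm{KL}(\rho_{Y_{<t}}\|P_{Y_{<t}})<\infty$ and $\sum_te_t^2<\infty$.*

*(b) Almost surely, the pairwise total variation distances between $P(\cdot\mid Y_{1:t})$, $\mu(\cdot\mid Y_{1:t})$ and $\rho(\cdot\mid Y_{1:t})$ tend to zero.*

*(c) There are $C<\infty$ and $\gamma>0$, with $\gamma$ depending only on $\kappa$, such that for all $v>0$,*

$$\mu\Big(\sum_t\mathrm{KL}(\rho_{Y_{<t}}\|P_{Y_{<t}})>v\Big)\le Cv^{-\gamma}.$$

When the environment ignores predictions, (a) is the almost-sure form of Solomonoff's theorem. In Example 1, it says that the predictor learns the source even if 99% of its data are its own samples.

Part (b) implies that $\mu$ is absolutely continuous with respect to $P$. Indeed, a $P$-null event remains $P$-null after every history, so its conditional $\mu$-probability tends to zero. Absolute continuity is the usual hypothesis of merging theorems [Blackwell and Dubins, 1962], whereas here it is a conclusion. The stronger property $M\ge c\mu$ can fail, even in Example 1 (Appendix A.4).

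The proof has two main steps. First, finite approximations to $M$ are computable, and so are the outcome distributions they induce. If $M$ behaves badly, an algorithm can keep finding approximations that behave badly too. Universality forces $M$ to give weight to the distributions they induce. We obtain a finite chain of badly behaved approximations, each dominating a mixture of the distributions induced by itself and its predecessors.

Second, contraction rules out such a chain. After a typical history, let $z$ measure posterior mass along the chain. Let $S(z)$ measure how well that initial part of the chain predicts a future drawn from $\rho$. Domination and contraction give a discrete version of

$$S'(z)\ge aS(z)^\kappa.$$

For $\kappa<1$, every positive solution satisfies $S(z)\ge((1-\kappa)az)^{1/(1-\kappa)}$, *however small its initial value*. So the process keeps a chance of settling on the fixed point that is bounded below, even if the fixed point has predicted poorly so far. A zero–one law turns this into almost-sure convergence.

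## 6 Honesty under weaker assumptions?

We begin with affine feedback on two outcomes, identifying a prediction with the probability of one of them.

**Theorem 2.** *Let $p^*\in(0,1)$ and $\alpha\in\mathbb R$ be computable. Let $f(p)$ be $p^*+\alpha(p-p^*)$, clipped to $[0,1]$. If $\alpha\le1$, every Solomonoff prior has $\sum_te_t^2<\infty$ almost surely. If $\alpha>1$, some Solomonoff prior has $\inf_te_t>0$ almost surely.*

The counterexample has several fixed points and deterministic outcomes. With more outcomes, neither feature is needed for failure. Say that $f:\Delta(\mathcal N)\to\Delta(\mathcal N)$ *admits persistent error* if there is $c>0$ with the following property: for every $\delta>0$, some Solomonoff prior has $e_t\ge c$ in all rounds with probability at least $1-\delta$.

**Theorem 3.**

*(a) For every $L>0$, there are $n$ and a computable $f$ that admits persistent error, has Euclidean Lipschitz constant at most $L$, and has $f\circ f$ constant.*

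*(b) For $n\ge3$, every computable map $f_0:\Delta(\mathcal N)\to\Delta(\mathcal N)$ is a uniform limit of computable maps that admit persistent error. These can be chosen Lipschitz if $f_0$ is. On the failure event, every outcome has probability bounded away from zero in all rounds.*

*(c) For $n\ge3$ and every $\kappa>1$, some computable Lipschitz $f$ admits persistent error and satisfies (2), with $\rho_x$ a fixed rational interior point.*

Part (c) shows that the threshold in Theorem 1 cannot be raised. Part (a) shows that the choice of divergence matters. There, fixed-point iteration finishes in two steps, but a Solomonoff predictor can be wrong forever.

These examples use the fact that a Solomonoff prior can depend on an algorithmically random real. The feedback gradually writes information about that real into the outcomes. Every computable hypothesis then faces a steady supply of surprises, so none gains enough weight to correct the predictions. The priors are constructed for this purpose, and we do not claim failure for every prior.

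## 7 Fixed points when the predictor takes turns

Suppose that a computable rule marks some rounds as the predictor's turns. On these, the outcome is sampled from its prediction. On the others, a computable source $\rho$ responds to the history. This is an idealized language model in a dialogue.

Every prediction is a fixed point on the predictor's own turns, so this environment is not contracting. The chain construction still applies.

**Theorem 4.** *Let $f(x,p)$ be computable and $\Lambda\ge1$. Suppose that for each $x$ there is a convex set $C_x$ containing the range of $f(x,\cdot)$, such that*

$$\mathrm{KL}\big(q\|f(x,p)\big)\le\Lambda\,\mathrm{KL}(q\|p)\qquad\text{for all }q\in C_x\text{ and all }p.$$

*Then there is $\gamma>0$, depending only on $\Lambda$, such that every Solomonoff prior has $\sum_{t\le T}e_t=O(T^{1-\gamma})$ almost surely.*

For the dialogue, take $\Lambda=1$, with $C_x=\Delta(\mathcal N)$ on the predictor's turns and $C_x=\{\rho_x\}$ otherwise. The conclusion gives sublinear prediction error, the criterion of Oesterheld et al. for online learners.

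## 8 Related work

**Performative prediction.** Perdomo et al. [2020] and Mendler-Dünner et al. [2020] prove convergence of retraining and gradient methods for strongly convex losses under sufficiently weak feedback. Perdomo [2025] constructs calibrated performative predictors. Farina and Perdomo [2026] show that any no-regret learner yields a performatively stable mixture of its iterates. That guarantee compares the learner with fixed alternatives. Proposition 1 shows that such comparisons do not imply accurate predictions.

**Scoring rules.** Hudson [2025] addresses the incentive problem of Oesterheld et al. through competition between experts. Boeken et al. [2025] use conditional forecasts and unbiased estimates of divergences. Our predictor makes no strategic choice, and its possible dishonesty arises from inference alone.

**The grain of truth problem.** Reflective oracles provide hypothesis classes that contain their own predictors [Fallenstein et al., 2015; Leike et al., 2016; Kusum, 2026]. Logical induction handles self-reference through a fixed-point construction [Garrabrant et al., 2016]. Sterkenburg [2026] reviews the diagonal obstacles for ordinary Solomonoff induction.

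Lattimore et al. [2011] show that (1) learns deterministic computable patterns within arbitrary sequences; see also Bauwens and Kuznetsov [2026]. Wyeth and Hutter [2025] apply this to embedded agents and leave stochastic environments open. We know of no earlier convergence theorem for ordinary Solomonoff induction under general contracting feedback.

**Model collapse.** Training on generated data can degrade a model [Shumailov et al., 2024]. Bertrand et al. [2024] and Bakshi and Chakraborty [2026] give conditions under which real data stabilizes retraining. Racca et al. [2026] study replay in language generation in the limit. Example 1 concerns sequential Bayesian prediction over all computable sources.

**Techniques.** Letting an algorithm react to an enumeration of the universal semimeasure is a standard method in algorithmic information theory [e.g., Gács, 1983]. Our counterexamples build on Hutter and Muchnik [2007], who put mass to the left of a random sequence to obtain nonconvergence on it; see also Lattimore and Hutter [2015]. To make the feedback generate such sequences, we use the posterior-matching scheme of Horstein [1963] and Shayevitz and Feder [2011].

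## 9 Conclusion and future work

Solomonoff induction becomes honest under computable feedback that contracts KL divergence from a computable process. It needs no exact model of itself, because its finite approximations suffice. Outside this regime, honesty can fail for particular universal priors, including in environments where simple retraining succeeds.

Several questions remain. We do not know whether every Solomonoff prior has persistent error in some computable Lipschitz environment. Our counterexamples use locally constant feedback, so they do not settle the polynomial bank-run example of Oesterheld et al. We also do not know whether errors tend to zero in Theorem 4. Finally, our predictor is incomputable, and it would be useful to identify practical model classes with enough closure under feedback to support a similar argument.

## References

S. Armstrong, A. Sandberg, and N. Bostrom. Thinking inside the box: Controlling and using an oracle AI. *Minds and Machines*, 2012.

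S. Bakshi and S. Chakraborty. From collapse to improvement: Statistical perspectives on the evolutionary dynamics of iterative training on contaminated sources. arXiv:2602.10531, 2026.

B. Bauwens and G. Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.

Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, and G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.

D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 1962.

P. Boeken, O. Zoeter, and J. M. Mooij. Conditional forecasts and proper scoring rules for reliable and accurate performative predictions. arXiv:2510.21335, 2025.

R. Downey and D. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

B. Fallenstein, N. Soares, and J. Taylor. Reflective variants of Solomonoff induction and AIXI. *AGI*, 2015.

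G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

P. Gács. On the relation between descriptional complexity and algorithmic probability. *Theoretical Computer Science*, 1983.

S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares, and J. Taylor. Logical induction. arXiv:1609.03543, 2016.

M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 1963.

R. Hudson. Joint scoring rules: Competition between agents avoids performative prediction. *AAAI*, 2025.

M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, 2007.

E. Kalai and E. Lehrer. Rational learning leads to Nash equilibrium. *Econometrica*, 1993.

D. Kusum. Solomonoff induction with reflective oracles. arXiv:2611.14454, 2026.

T. Lattimore and M. Hutter. On Martin-Löf (non-)convergence of Solomonoff's universal mixture. *Theoretical Computer Science*, 2015.

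T. Lattimore, M. Hutter, and V. Gavane. Universal prediction of selected bits. *ALT*, 2011.

J. Leike, J. Taylor, and B. Fallenstein. A formal solution to the grain of truth problem. *UAI*, 2016.

C. Mendler-Dünner, J. C. Perdomo, T. Zrnic, and M. Hardt. Stochastic optimization for performative prediction. *NeurIPS*, 2020.

C. Oesterheld, J. Treutlein, E. Cooper, and R. Hudson. Incentivizing honest performative predictions with proper scoring rules. *UAI*, 2023.

J. C. Perdomo. Revisiting the predictability of performative, social events. arXiv:2503.11713, 2025.

J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

G. Racca, M. Valko, and A. Sanyal. Language generation with replay: A learning-theoretic view of model collapse. arXiv:2603.11784, 2026.

O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory*, 2011.

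I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 2024.

R. Solomonoff. Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 1978.

T. F. Sterkenburg. Solomonoff induction. arXiv:2603.20274, 2026.

C. Wyeth and M. Hutter. Formalizing embeddedness failures in universal artificial intelligence. arXiv:2505.17882, 2025.

A. Zvonkin and L. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. *Russian Mathematical Surveys*, 1970.

## A Proofs

### A.1 Preliminaries

We use three standard facts.

- Pinsker's inequality: $\mathrm{TV}^2\le\mathrm{KL}/2$.
- Ville's inequality: for a probability measure $Q$ and semimeasure $W$, we have $Q(\exists t:W(Y_{1:t})>vQ(Y_{1:t}))\le1/v$.
- Lévy's zero–one law: $Q(E\mid Y_{1:t})\to\mathbf 1_E$ almost surely.

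**Lemma 1.** *If $\mathrm{KL}(Q\|Q')\le K$ and $Q(E)\ge1/2$, then $Q'(E)\ge e^{-2K}/4$.*

*Proof.* Data processing on $\{E,E^c\}$ gives $K\ge Q(E)\log(1/Q'(E))-\log2$. ∎

**Lemma 2.** *Let $d\ge0$ be a function on histories and $\mathcal G$ a set of histories. Suppose that every $x\in\mathcal G$ satisfies*

$$d(x)\le L,\qquad\mu\Big(\sum_{t\ge|x|}d(Y_{1:t})\le2L\;\Big|\;x\Big)\ge\beta.$$

*Then $X=\sum_{t\ge0}d(Y_{1:t})\mathbf 1\{Y_{1:t}\in\mathcal G\}$ satisfies $\mu(X>3Lh)\le(1-\beta)^h$ for all integers $h\ge0$. In particular, $\mathbb E_\mu X\le3L/\beta$.*

*Proof.* Start a block at the first visit to $\mathcal G$. End it when its contribution to $X$ exceeds $2L$, and start another at the next visit. Each block contributes at most $3L$. Given the history at its start, it never ends with probability at least $\beta$. The event $X>3Lh$ requires at least $h$ blocks to end. ∎

**Finite approximations.** Fix a computable environment $F$, a computable forecast $\rho$, and Solomonoff priors $M^1,\dots,M^k$. Each $M^i$ is the increasing limit of uniformly computable rational-valued semimeasures $M^i_s$. To obtain these, take finitely supported lower approximations and raise each value to at least the sum over its children, working toward the root.

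Call $(s,T)$ *admissible* if all $M^i_s$ are positive on histories of length at most $T$. Define $P^{i,s,T}_x$ by applying (1) to $M^i_s$ when $|x|<T$, and let it equal $\rho_x$ otherwise. Then

$$P^{i,s,T}(y\mid x)\ge\frac{M^i_s(xy)}{M^i(x)}\qquad(|xy|\le T).\tag{3}$$

The forecasts $\mu^{s,T}=F(P^{1,s,T},\dots,P^{k,s,T})$ are uniformly computable.

**Lemma 3 (Chain construction).** *Let $\mathcal B_1,\mathcal B_2,\dots$ be uniformly computably enumerable sets of admissible pairs. The following holds for all sufficiently large $r$.*

*Suppose there is $T$ such that $(s,T)\in\mathcal B_r$ for all large $s$. Then there are pairs $(s_j,T_j)\in\mathcal B_r$ and weights $w_j>0$, for $j=1,\dots,J$, with total weight one, such that $\mu^j=\mu^{s_j,T_j}$ and $\xi^j(x)=\sum_{l\le j}w_l\mu^l(x)$ satisfy, for all $i$ and $j$,*

$$M^i(x)\ge4^{-r}\xi^J(x)\ \text{ for all }x,\qquad M^i_{s_j}(x)\ge\tfrac12\,4^{-r}\xi^j(x)\ \text{ for }|x|\le T_j.\tag{4}$$

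*Proof.* For each $r$, run the following procedure. It maintains a finite mixture $\xi$, initially zero, of total weight $w$. It enumerates $\mathcal B_r$, repeating each element infinitely often.

On seeing $(s,T)$, it performs a terminating test with two properties:

- It accepts if $M^i_s(x)\ge2\cdot4^{-r}\xi(x)$ for all $i$ and $|x|\le T$.
- It accepts only if $M^i_s(x)\ge4^{-r}\xi(x)$ for all $i$ and $|x|\le T$.

Such a test exists because $\xi$ is computable and the numbers $M^i_s(x)$ are positive rationals. Upon acceptance, the procedure adds $\mu^{s,T}$ to the mixture with weight

$$\min\Big\{1-w,\ \min_{i,\,|x|\le T}M^i_s(x)\Big\}.$$

It stops when $w=1$. After each addition, $\xi(x)\le(4^r+1)M^i_s(x)$ for $|x|\le T$. This gives the second inequality in (4).

Let $\xi_r$ be the limiting mixture, whether or not the procedure stops. Then $\nu=\sum_{r\ge1}2^{-r}\xi_r$ is a lower semicomputable semimeasure. Hence there is $c_0>0$ with $M^i\ge c_0\nu$ for all $i$. For all $r$ with $2^r\ge4/c_0$, we obtain

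$$M^i\ge4\cdot4^{-r}\xi_r.$$

This gives the first inequality in (4).

It remains to prove termination for these $r$. Choose $(s,T)\in\mathcal B_r$ with $s$ so large that $M^i_s\ge M^i/2$ up to length $T$, for all $i$. Every intermediate mixture is at most $\xi_r$, so this pair is accepted whenever it appears. Each time, the procedure either stops or adds the same positive weight. It therefore stops. ∎

For such a chain, write $\xi=\xi^J$. Let $\mathbb P$ be the law obtained by drawing an index $I$ with probabilities $w_j$ and then drawing $Y$ from $\mu^I$. When $\xi(x)>0$, put

$$\pi_j(x)=\mathbb P(I=j\mid x),\qquad z_j(x)=\mathbb P(I\le j\mid x)=\frac{\xi^j(x)}{\xi(x)}.$$

### A.2 Proof of Proposition 1

For a sequence $\sigma$ of outcomes and $h\in(0,1)$, let $H$ predict $(1-h)u+h\mathbf e_{\sigma_t}$ in round $t$, where $\mathbf e_a$ is the point mass at $a$. Let $G$ predict its image under $f$, namely $(1-\lambda h)u+\lambda h\mathbf e_{\sigma_t}$.

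Under $G$, the increments of $\log(n^tH(Y_{1:t}))$ are i.i.d. We can choose $h$ so that their mean is positive. For $n=2$, the mean is $(\lambda-\frac12)h^2+O(h^4)$. In the other case, $h=1/2$ gives a mean of at least $\frac\lambda2\log\frac{n+1}2-\log2>0$.

Draw $\sigma$ uniformly and then draw $Y$ from $G$. The marginal law of $Y$ is uniform, so $n^tU(Y_{1:t})$ is almost surely bounded, by Ville's inequality. Meanwhile $n^tH(Y_{1:t})$ grows exponentially. Thus

$$X=\sum_{t\ge0}\frac{U(Y_{1:t})}{H(Y_{1:t})}<\infty$$

almost surely. By Fubini's theorem, we can fix $\sigma$ and $C$ with $G(X\le C)\ge1-\delta/2$.

The mixture's prediction at $x$ is a convex combination of the predictions of $H$ and $U$. The weight on the latter is $s(x)\le\frac\epsilon{1-\epsilon}U(x)/H(x)$. Since $f$ is affine, $\mu_x\ge(1-s(x))G_x$ coordinatewise. Multiplying over finite histories and passing to the limit gives

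$$\mu(X\le C)\ge\Big(1-\frac{\epsilon C}{1-\epsilon}\Big)G(X\le C)\ge1-\delta$$

for small $\epsilon$. On this event $s(Y_{1:t})\to0$, so $e_t\to(1-\lambda)h(1-1/n)>0$. ∎

### A.3 Proof of Theorem 1

Put $m=1/(1-\kappa)$. We first show that contraction controls a chain at all times simultaneously.

**Lemma 4.** *Consider a finite mixture with the notation of Appendix A.1. Let $W$ be a positive semimeasure and $0<c\le1$. Suppose finite nonnegative functions $R_j$ satisfy, for all $j$ and $x$,*

$$D_x(\rho\|\mu^j)\le\kappa R_j(x)+B,\tag{5}$$

$$e^{-R_j(x)}\ge\frac c{W(x)}\sum_{l\le j}w_l\mu^l(x)\,e^{-D_x(\rho\|\mu^l)}.\tag{6}$$

*For $0<\delta\le1/2$, put $\ell=B+\log\frac m{c\delta}$. Then*

$$\mathbb P\Big(\sup_{t\ge0}R_I(Y_{1:t})>17m^3\ell\Big)\le2\delta.$$

*Proof.* Call $x$ *typical* if $\xi(x)\ge\delta W(x)$. By Ville's inequality, all observed histories are typical with probability at least $1-\delta$.

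**Step 1: a bound at one typical history.** Fix a typical $x$ and suppress it from the notation. Put

$$D_j=D_x(\rho\|\mu^j),\qquad S_j=\sum_{l\le j}\pi_le^{-D_l},\qquad S_0=0.$$

By (6), $e^{-R_j}\ge c\delta S_j$. By (5),

$$S_j-S_{j-1}=\pi_je^{-D_j}\ge\pi_je^{-B}(c\delta S_j)^\kappa\ge\pi_je^{-B}c\delta\,S_j^\kappa.$$

If $\pi_j>0$, then $S_j>0$ because $D_j$ is finite. Concavity gives

$$S_j^{1-\kappa}-S_{j-1}^{1-\kappa}\ge(1-\kappa)S_j^{-\kappa}(S_j-S_{j-1})\ge e^{-\ell}\pi_j.$$

The outer inequality also holds when $\pi_j=0$. Summing yields $S_j\ge(e^{-\ell}z_j)^m$. Hence

$$R_j(x)\le\ell+m\Big(\ell+\log\frac1{z_j(x)}\Big).\tag{7}$$

Define $\psi(z)=(e^{-\ell}z)^{2m}/4$. For any event $E$ with $\rho(E\mid x)\ge1/2$, Lemma 1 and Cauchy–Schwarz give

$$\mathbb P(I\le j,\ E\mid x)\ge\frac14\sum_{l\le j}\pi_le^{-2D_l}\ge\frac{S_j^2}4\ge\psi(z_j(x)).\tag{8}$$

**Step 2: a posterior quantile has a chance of never losing its mass.** Set

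$$\beta=\psi(1),\qquad\theta=\delta\beta,\qquad\zeta=\psi(\theta)/2<\theta.$$

For typical $x$, let $j(x)$ be the least $j$ with $z_j(x)\ge\theta$. Then $\mathbb P(I<j(x)\mid x)<\theta$.

Let $E_x$ be the event that some later history $x'$ has $\xi(x')>0$ and $z_{j(x)}(x')\le\zeta$. Conditioning on the first such history gives

$$\mathbb P(I\le j(x),\ E_x\mid x)\le\zeta<\psi(\theta).$$

By (8), this forces $\rho(E_x\mid x)<1/2$. Applying (8) to $E_x^c$ with $j=J$ now gives

$$\mathbb P(E_x^c\mid x)\ge\beta.\tag{9}$$

**Step 3: restarting.** Let $\tau_0=0$. If $\tau_h<\infty$ and $x=Y_{1:\tau_h}$ is typical, let $\tau_{h+1}$ be the first later time at which $z_{j(x)}\le\zeta$. In all other cases, or if there is no such time, let $\tau_{h+1}=\infty$.

By (9), $\mathbb P(\tau_h<\infty)\le(1-\beta)^h$. These are stopping times of the outcome sequence alone. Therefore the probability that $I<j(Y_{1:\tau_h})$ at some typical restart is at most $\theta/\beta=\delta$.

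With probability at least $1-2\delta$, all histories are typical and this never happens. On that event, for $\tau_h\le t<\tau_{h+1}$,

$$z_I(Y_{1:t})\ge z_{j(Y_{1:\tau_h})}(Y_{1:t})>\zeta.$$

Since $\ell\ge\log(1/\delta)\ge\log2$, we have

$$\log(1/\beta)\le4m\ell,\qquad\log(1/\theta)\le5m\ell,\qquad\log(1/\zeta)\le15m^2\ell.$$

Substituting into (7) proves the lemma. ∎

*Proof of Theorem 1.* Define

$$R(x)=\max_iD_x(\rho\|P^i),\qquad R^{s,T}(x)=\max_iD_x(\rho\|P^{i,s,T}).$$

The latter is a finite computable real, uniformly in $s,T,x$, and is zero for $|x|\ge T$. Fix an integer $\Gamma\ge51m^3$. We claim that for all large $r$,

$$\mu\Big(\sup_tR(Y_{1:t})>\Gamma r\Big)\le2^{1-r}.\tag{10}$$

Let $\mathcal B_r$ consist of the admissible pairs satisfying

$$\mu^{s,T}\Big(\sup_tR^{s,T}(Y_{1:t})>\Gamma r\Big)>2^{1-r}.$$

Both inequalities are strict, so these sets are uniformly computably enumerable.

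Suppose (10) fails for a large $r$. Then some finite prefix-free set of histories has total $\mu$-probability above $2^{1-r}$, and $R>\Gamma r$ at each of them. Replace the forecasts by $\rho$ from depth $T$ onward. For large $T$, these finitely many strict inequalities persist, by monotone convergence and continuity of $F$. With $T$ fixed, they also persist when each $M^i$ is replaced by $M^i_s$, for all large $s$. Lemma 3 therefore supplies a chain from $\mathcal B_r$.

We apply Lemma 4 with

$$R_j=R^{s_j,T_j},\qquad W=\frac1k\sum_iM^i,\qquad c=\frac{4^{-r}}{2k},\qquad\delta=2^{-r}.$$

Condition (5) is Definition 1. If $|x|\ge T_j$, condition (6) follows from $R_j(x)=0$ and (4). It is also immediate if $\xi^j(x)=0$.

Otherwise, draw $y$ of length $T_j-|x|$ from $\rho(\cdot\mid x)$. For each $i$, equations (3) and (4) give

$$
\begin{aligned}
-D_x(\rho\|P^{i,s_j,T_j})
&\ge\log\frac c{W(x)}+\mathbb E\log\sum_{l\le j}w_l\mu^l(x)\frac{\mu^l(y\mid x)}{\rho(y\mid x)}\\
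&\ge\log\frac c{W(x)}+\log\sum_{l\le j}w_l\mu^l(x)\exp\Big(\mathbb E\log\frac{\mu^l(y\mid x)}{\rho(y\mid x)}\Big).
\end{aligned}
$$

The second step is Jensen's inequality for the convex function log-sum-exp. Each last expectation is at least $-D_x(\rho\|\mu^l)$, so (6) holds.

For large $r$, we have $\ell=B+\log(2km)+3r\log2\le3r$. Lemma 4 gives

$$\mathbb P\Big(\sup_tR_I(Y_{1:t})>\Gamma r\Big)\le2^{1-r}.$$

But every member of the chain belongs to $\mathcal B_r$, so this probability exceeds $2^{1-r}$. The contradiction proves (10). In particular, $\sup_tR(Y_{1:t})<\infty$ almost surely.

**Parts (a) and (b).** Let $G$ be the event that for every $Q\in\{P^1,\dots,P^k,\mu\}$, both

$$\sum_{t'\ge t}\mathrm{KL}(\rho_{Y_{1:t'}}\|Q_{Y_{1:t'}})\qquad\text{and}\qquad D_{Y_{1:t}}(\rho\|Q)$$

tend to zero.

Suppose $R(x)<\infty$. Then $D_x(\rho\|Q)<\infty$ for each such $Q$. Under $\rho(\cdot\mid x)$ and for $t\ge|x|$, the first expression is the tail of a series with finite expectation. The second is a nonnegative supermartingale whose expectation tends to zero. Hence $\rho(G\mid x)=1$. By Lemma 1,

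$$\mu(G\mid x)\ge\tfrac14e^{-2(\kappa R(x)+B)}.$$

Thus $\mu(G\mid Y_{1:t})$ is almost surely bounded away from zero. Lévy's law gives $\mu(G)=1$. Positivity of the predictions, Pinsker's inequality and the triangle inequality give (a) and (b).

**Part (c).** Put $L=\Gamma r$ and $d(x)=\mathrm{KL}(\rho_x\|P_x)$. When $R(x)\le L$, Markov's inequality shows that the remaining sum of $d$ is at most $2L$ with $\rho(\cdot\mid x)$-probability at least $1/2$. By Lemma 1, we can apply Lemma 2 with $\mathcal G=\{R\le L\}$ and $\beta=e^{-2(L+B)}/4$.

Take $h=\lceil r/\beta\rceil$. Together with (10), this shows that the total sum exceeds $3Lh=O(e^{3\Gamma r})$ with probability at most $3\cdot2^{-r}$, for all large $r$. This proves (c) with $\gamma=\log2/(3\Gamma)$. ∎

### A.4 Constructing priors with prescribed predictions

Fix a Martin-Löf random real $\Omega\in(0,1)$ that is the limit of a computable increasing sequence of rationals. Such reals exist. They are irrational, and they lie in only finitely many members of any uniformly computably enumerable sequence of open sets with summable lengths [Downey and Hirschfeldt, 2010, Chapter 6].

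Let $q:[0,1]\to\Delta(\mathcal N)$ be a left-continuous step function with finitely many rational breakpoints and rational values. Assume its mean $b$ has positive entries, and put

$$Z_a(z)=\frac1{b_a}\int_0^zq_a(v)\,dv.$$

Let $g_a:[0,1]\to[0,1]$ be nondecreasing, left-continuous and computable at rational arguments. Put $\varphi=\sum_ab_ag_a$. We call $(q,g)$ a *schedule* if

$$\inf_{z>0}\varphi(z)>0,\qquad\varphi(Z_a(z))\le g_a(z)\quad\text{for all }a,z.\tag{11}$$

Its *target prediction* at $z>0$ is $\hat p(z)=(b_ag_a(z)/\varphi(z))_a$.

For $u\in(0,1)$, define a state by $z_u(\varnothing)=u$ and $z_u(xa)=Z_a(z_u(x))$. Let $Q^u$ be the forecast with $Q^u_x=q(z_u(x))$. By left-continuity of $q$, the state remains positive almost surely under $Q^u$.

**Lemma 5.** *For every schedule and all $\eta,\delta>0$, there is a Solomonoff prior whose forecast satisfies*

$$\mathrm{TV}\big(P_{Y_{<t}},\hat p(z_\Omega(Y_{<t}))\big)\le\eta\qquad\text{for all }t$$

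*with $Q^\Omega$-probability at least $1-\delta$. Suppose also that $f(p)=q(z)$ whenever $z>0$ and $\mathrm{TV}(p,\hat p(z))\le\eta$. Then the same holds when outcomes are generated by feedback through $f$.*

*Proof.* Write $b(x)=\prod_tb_{x_t}$. The function $u\mapsto z_u(x)$ is continuous, nondecreasing and piecewise linear, with limits $0$ and $1$ at the endpoints. By induction on $|x|$, its derivative is $Q^u(x)/b(x)$ except at finitely many points. Hence

$$\int_0^1Q^u(x)\,du=b(x).\tag{12}$$

Define

$$\nu(\varnothing)=\varphi(\Omega),\qquad\nu(xa)=b(xa)\,g_a(z_\Omega(x)).$$

The children of $x$ have total mass $b(x)\varphi(z_\Omega(x))$, so (11) makes $\nu$ a semimeasure. Monotonicity and left-continuity make it lower semicomputable. At positive states, its prediction is $\hat p(z_\Omega(x))$.

Fix a Solomonoff prior $U$. Let $E_j$ be the event that $U(Y_{1:t})>4^jb(Y_{1:t})$ for some $t$. Let $V_j$ be the set of irrational $u$ with $Q^u(E_j)>2^{-j}$. By (12) and the inequalities of Ville and Markov, $V_j$ has measure at most $2^{-j}$.

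Each $Q^u(x)$ is a step function of $u$ with computable rational breakpoints and values. Thus, on the irrationals, the sets $V_j$ agree with uniformly computably enumerable open sets. We can therefore choose $j$ with $2^{-j}\le\delta$ and $\Omega\notin V_j$.

For rational $0<\epsilon<1$, the mixture $M=(1-\epsilon)\nu+\epsilon U$ is a Solomonoff prior. Consider a history with positive state and $U(x)\le4^jb(x)$. There, the prediction of $M$ puts weight at most

$$\frac{\epsilon4^j}{(1-\epsilon)\inf_{z>0}\varphi(z)}$$

on the prediction of $U$. For small $\epsilon$, this is at most $\eta$, which proves the first claim.

Under the extra assumption, $f(P_x)=Q^\Omega_x$ at all these histories. The feedback process and $Q^\Omega$ therefore have the same probability of never leaving them. ∎

**Domination can fail in Example 1.** Take outcomes $0,1$, with $q=\mathbf e_0$ on $[0,\frac12]$ and $q=\mathbf e_1$ afterward. Let $g$ equal $(0,0)$ at zero, $(1,0)$ on $(0,\frac12]$, and $(1,1)$ afterward. This is a schedule, and $Q^\Omega$ is concentrated on the binary expansion $\omega$ of $\Omega$.

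For $\delta<1$, the prior constructed above has $M(\omega_{1:t})=O(2^{-t})$. It predicts each zero of $\omega$ with probability at least $1-\eta$, and each one with probability at least $\frac12-\eta$. Use this prior in Example 1 with a uniform source and $0<\lambda<1$. If $\omega_{1:t}$ contains $t_0$ zeros, then

$$\mu(\omega_{1:t})\ge2^{-t}\big(1+\lambda(1-2\eta)\big)^{t_0}(1-2\lambda\eta)^{t-t_0}.$$

Randomness gives $t_0/t\to1/2$. For small $\eta$, the ratio $\mu/M$ thus grows exponentially along $\omega$.

### A.5 Proof of Theorem 2

The case $0\le\alpha<1$ follows from Theorem 1. If $\alpha=1$, every error is zero.

Let $\alpha<0$, and let $\rho$ be i.i.d. with parameter $p^*$. Dominance bounds $\log(\rho(Y_{1:T})/P(Y_{1:T}))$ above by a constant. At prediction $p$, its expected increment is

$$\mathrm{KL}(p^*\|p)+(f(p)-p^*)\Big(\log\frac{p^*}{1-p^*}-\log\frac p{1-p}\Big).$$

The second term is nonnegative, so the expected sum of the KL terms is finite. Since $|f(p)-p|\le(1+|\alpha|)|p-p^*|$, Pinsker's inequality finishes this case.

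Let $\alpha>1$. Choose a rational $v\in(0,\frac12)$ such that $f=0$ on $[0,2v]$ and $f=1$ on $[1-2v,1]$. Label the outcomes $0,1$, with $p$ the probability of $1$. Take $q=\mathbf e_0$ on $[0,v]$ and $q=\mathbf e_1$ afterward, so $b=(v,1-v)$. Set

$$g(0)=(0,0),\qquad g=\Big(1,\frac{v^2}{(1-v)^2}\Big)\text{ on }(0,v],\qquad g=(1,1)\text{ on }(v,1].$$

Whenever $g_a(z)<1$, we have $Z_a(z)=0$. Hence (11) holds.

The target probability of outcome $1$ is $v$ in the first phase and $1-v$ in the second. Lemma 5 with $\eta=v/2$ and $\delta=1/2$ gives $e_t\ge v/2$ in all rounds. Since $Q^\Omega$ is concentrated on one sequence, and the feedback follows that sequence, this holds with probability one. ∎

### A.6 Proof of Theorem 3

**Part (a).** Take two outcomes $+,-$ and two groups $G_0,G_1$ of $h$ outcomes each. We list distributions by their masses on these four parts, spread uniformly within each group. Put

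$$q^0=(\tfrac14,\tfrac14,\tfrac12,0),\qquad q^1=(\tfrac14,\tfrac14,0,\tfrac12).$$

Let $\chi(p)$ be $24(p_+-p_-)-1$ clipped to $[0,1]$, and define

$$f(p)=\chi(p)q^0+(1-\chi(p))q^1.$$

Then $f\circ f\equiv q^1$. Since $\|q^0-q^1\|_2=1/\sqrt{2h}$, the Lipschitz constant is at most $24/\sqrt h$, which is at most $L$ for large $h$.

Use $q^0$ on $[0,\frac12]$ and $q^1$ afterward. Then

$$Z_\pm(z)=z,\qquad Z_{G_0}(z)=\min(2z,1),\qquad Z_{G_1}(z)=\max(2z-1,0).$$

Let $g$ be zero at zero and identically one on $(\frac12,1]$. On $(0,\frac12]$, let it take the values $(1,\frac23,1,0)$ on the four parts. Then $\varphi=2/3$ on this interval, and (11) follows directly.

The two targets are $(\frac38,\frac14,\frac38,0)$ and $(\frac14,\frac14,\frac14,\frac14)$. Their distances from $q^0$ and $q^1$ are $1/8$ and $1/4$, respectively. Lemma 5 applies with $\eta=1/48$ and gives errors of at least $5/48$.

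**Part (b).** Fix $\epsilon>0$. By Brouwer's theorem and continuity, there are a rational interior point $b$ and a ball $V$ around it such that $\|f_0(p)-p'\|_2\le\epsilon$ for all $p,p'\in V$. We change $f_0$ only inside $V$.

Partition the outcomes into nonempty groups $G_1,G_2,G_3$, with masses $\beta_i=b(G_i)$. For a small rational $v>0$, put

$$q^i=(1-v)b+v\,b(\cdot\mid G_i).$$

Let $q$ take the values $q^1,q^2,q^3,q^1$ in order, with breakpoints

$$u_1=\beta_1/2,\qquad u_2=u_1+\beta_2,\qquad u_3=u_2+\beta_3.$$

Its mean is $b$. Let $T_i(z)$ be the fraction of the set $\{q=q^i\}$ lying in $[0,z]$. For $a\in G_i$, the function $Z_a$ equals $Z_i(z)=(1-v)z+vT_i(z)$.

Put $\phi(z)=(2+2z-z^2)/3$ and $h_i=\phi\circ Z_i$. The function $\phi$ is strictly increasing and strictly concave on $[0,1]$, with values in $[\frac23,1]$. Since $\sum_i\beta_iZ_i(z)=z$,

$$\sum_i\beta_ih_i(z)\le\phi(z).$$

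The inequality is strict at each $u_j$, where the $Z_i$ are not all equal. Choose a rational $\sigma>0$, shorter than all four intervals, such that $\sum_i\beta_ih_i(u_j+\sigma)\le\phi(u_j)$ for each $j$.

Let $\bar z=u_j+\sigma$ on $(u_j,u_j+\sigma]$, and $\bar z=z$ elsewhere. For $a\in G_i$, set $g_a(z)=h_i(\bar z)$. Then $\frac23\le\varphi\le\phi$, and

$$\varphi(Z_a(z))\le h_i(z)\le g_a(z).$$

So $(q,g)$ is a schedule.

Let $p^0(z)$ be the distribution proportional to $b_ah_i(z)$ for $a\in G_i$. The targets for $q^1,q^2,q^3$ lie, respectively, in the compact sets

$$K_1=p^0([0,u_1]\cup[u_3+\sigma,1]),\quad K_2=p^0([u_1+\sigma,u_2]),\quad K_3=p^0([u_2+\sigma,u_3]).$$

We show that these are disjoint. The point $p^0(z)$ determines every ratio $h_i/h_j$. Also, if $z<z'$ and $T_i-T_j$ is positive at $z$ and no larger at $z'$, then $h_i/h_j$ is strictly smaller at $z'$. This follows because $Z_j$ strictly increases and $\log\phi$ is increasing and strictly concave. There are three comparisons.

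- On the parameters of $K_2$, we have $T_1-T_3=1/2$. On those of $K_3$, it is smaller. Thus $h_1/h_3$ separates these sets.
- On the parameters of $K_1$, we have $h_2=h_3$. On $(u_1,u_3)$, we have $h_2>h_3$.
- It remains to separate $p^0(u_3)$ from $K_1$. At $u_3$, we have $h_2/h_1>1$. This ratio is at most one on $[0,u_1]$, and is strictly below its value at $u_3$ on $[u_3+\sigma,1]$.

Next, $|Z_i-Z_j|\le v$ and $0\le(\log\phi)'\le1$, so $h_i/h_j\le e^v$. The corresponding ratio for $q^i$, with $j\ne i$, is $1+v/((1-v)\beta_i)>e^v$. Hence no $q^i$ belongs to any $K_j$.

For small $v$, all these points and sets lie in $V$. Choose computable Lipschitz functions $\chi_i$ with values in $[0,1]$ and disjoint supports in $V$, equal to one near $K_i$. They can be built from distances to finite rational nets. Define

$$f=\sum_i\chi_iq^i+\Big(1-\sum_i\chi_i\Big)f_0.$$

Then $\sup_p\|f(p)-f_0(p)\|_2\le\epsilon$, and $f$ is Lipschitz if $f_0$ is. For small $\eta$, Lemma 5 gives persistent error. On the failure event, every outcome distribution is one of the interior points $q^i$.

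**Part (c).** Apply the construction in (b) to the identity map, and choose a rational interior point $p^*\ne b$. Take $V$ so small that

$$\sup_{p\in V}\mathrm{KL}(p^*\|p)\le\kappa\inf_{p\in V}\mathrm{KL}(p^*\|p).$$

The resulting $f$ maps $V$ into itself and is the identity elsewhere. It therefore satisfies (2). ∎

### A.7 Proof of Theorem 4

Use the approximations of Appendix A.1 with $k=1$ and any computable default forecast. Let $d^{s,T}(x)=\mathrm{TV}(P^{s,T}_x,\mu^{s,T}_x)^2$ for $|x|<T$, and let it be zero otherwise.

Put $\Gamma=\lceil12\Lambda\rceil+2$ and $T_r=2^{\Gamma r}$. Let $\mathcal B_r$ consist of the admissible pairs $(s,T_r)$ with

$$\mathbb E_{\mu^{s,T_r}}\sum_{t\ge0}d^{s,T_r}(Y_{1:t})>3\cdot2^{-r}T_r.$$

These sets are uniformly computably enumerable. We claim that for all large $r$,

$$\mathbb E_\mu\sum_{t\le T_r}e_t^2\le3\cdot2^{-r}T_r.\tag{13}$$

Otherwise, continuity and Lemma 3 give a chain from $\mathcal B_r$. Write $T=T_r$ and $\theta=2^{-r}$, and let $P^j,d^j$ be the forecast and squared error of its $j$th member.

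Call $x$ *good for $j$* if $|x|<T$ and $\xi^j(x)\ge\theta^2M(x)$. At each fixed time,

$$\mathbb P\big(\xi(Y_{1:t})<\theta M(Y_{1:t})\big)\le\theta,\qquad\mathbb P\big(z_I(Y_{1:t})<\theta\big)\le\theta.$$

The expected number of times $t<T$ that are not good for $I$ is therefore at most $2\theta T$.

Suppose $x$ is good for $j$, and put $Q(y\mid x)=\xi^j(xy)/\xi^j(x)$. At each reachable history $x'$, the next-outcome distribution of $Q$ is a mixture of values of $f(x',\cdot)$. It thus lies in $C_{x'}$. By (3) and (4),

$$P^j(y\mid x)\ge\tfrac12\,4^{-r}\theta^2Q(y\mid x)\ge e^{-4r}Q(y\mid x)\qquad(|xy|=T).$$

Up to time $T$, the divergence $\mathrm{KL}(Q\|P^j)$ after $x$ is therefore at most $4r$. By the hypothesis and the chain rule, the corresponding divergence $\mathrm{KL}(Q\|\mu^j)$ is at most $4\Lambda r$.

Pinsker's inequality and the triangle inequality bound the expected remaining sum of $d^j$ under $Q$ by $L=4(1+\Lambda)r$. Also $d^j\le1\le L$. By Markov's inequality and Lemma 1, Lemma 2 applies with $\beta=e^{-8\Lambda r}/4$. Consequently,

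$$\mathbb E\sum_td^I(Y_{1:t})\le2\theta T+48(1+\Lambda)r\,e^{8\Lambda r}\le3\theta T$$

for large $r$. This contradicts the membership of every pair in $\mathcal B_r$, and proves (13).

By Markov's inequality and the Borel–Cantelli lemma, almost surely $\sum_{t\le T_r}e_t^2\le2^{-r/2}T_r$ for all large $r$. Cauchy–Schwarz gives

$$\sum_{t\le T_r}e_t\le T_r^{1-1/(4\Gamma)}.$$

Since $T_{r+1}/T_r$ is constant, the theorem follows with $\gamma=1/(4\Gamma)$. ∎
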